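# Fast rates with exact constants in exp-concave statistical learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistical learning with an $\eta$-exp-concave loss of diameter $B$ over a bounded convex subset of $\mathbb R^d$, with no smoothness or Lipschitz assumption. We show that, with probability at least $1-\delta$, the centroid of the approximate empirical risk minimizers has excess risk at most
$$(1+\varepsilon)\frac{x_\delta}{2\lambda n}+C_\varepsilon\frac{Bd}{n}.$$
Here $x_\delta$ is the upper $\delta$-quantile of the $\chi^2_d$ law (or $d$, if that is larger), and $\lambda=\lambda(\eta,B)$ solves an explicit equation. This replaces the product $d\log(1/\delta)$ in the bound of Mehta (2017) by a sum, and it identifies the leading constant. Lower bounds show that the result is minimax optimal up to a factor $1+o(1)$ in two regimes: for all dimensions as $\eta B\to0$, and for every value of $\eta B$ when $1\ll d\ll\log(1/\delta)$. The same learner obtains the rate $(x_\delta/n)^{1/(2-q)}$ for every bounded convex loss that satisfies a Bernstein condition with exponent $q$.

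## 1 Introduction

A learner receives i.i.d. outcomes $Z_1,\dots,Z_n$ from an unknown distribution $P$. It must choose a point $f$ in a convex set $\mathcal F\subset\mathbb R^d$ whose risk $\mathsf E\,\ell(f,Z)$ is close to the smallest possible. When the loss is exp-concave, the excess risk can decay like $1/n$. Mehta (2017) gave the first high probability bound for this problem without a $\log n$ factor. By boosting in-expectation guarantees for smooth or generalized linear losses, he obtained the rate $d\log(1/\delta)/n$. Puchkin and Zhivotovskiy (2023) improved this to $(d+\log(1/\delta))/n$, under a structural assumption stronger than exp-concavity and up to a large universal constant.

This work removes the structural assumptions and goes on to the constant. Let $Q(x)=\Pr(\chi_d^2>x)$, and let $x_\delta$ be the smallest $x\ge d$ with $Q(x)\le\delta$. This is the usual quantile whenever $\delta\le Q(d)$, which includes all $\delta\le0.3$. By Laurent and Massart (2000),
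$$x_\delta\le d+2\sqrt{d\log(1/\delta)}+2\log(1/\delta).\tag{1}$$
For an $\eta$-exp-concave loss of diameter $B$, let $\lambda=\lambda(\eta,B)$ be the unique solution in $(0,1/B)$ of
$$\frac1\lambda\log\frac1{1-\lambda B}=\frac{e^{\eta B}-1}{\eta}.\tag{2}$$
It satisfies $\max\{1/\eta,B\}\le1/\lambda\le1/\eta+B$.

Our main result (Theorem 2) bounds the excess risk of a single learner, for every $n$ and every $\varepsilon\in(0,1)$, by
$$(1+\varepsilon)\frac{x_\delta}{2\lambda n}+C_\varepsilon\frac{Bd}{n}$$
with probability at least $1-\delta$. The learner is not told $\eta$, $\delta$ or $\varepsilon$. Together with the lower bounds of Theorem 4, this has three consequences.

- The rate $(1/\eta+B)(d+\log(1/\delta))/n$ holds for every bounded exp-concave loss.
- As $\eta B\to0$, the large-sample minimax excess risk at confidence $1-\delta$ is $(1+o(1))\,x_\delta/(2\eta n)$, uniformly in $d$ and $\delta\le Q(d)$.
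- For every fixed $\eta B$, it is $(1+o(1))\log(1/\delta)/(\lambda n)$ when $1\ll d\ll\log(1/\delta)$.

The main tool is a linearization of the loss at a random point. It lets us treat an arbitrary bounded convex loss as a $d$-dimensional linear one, at the price of a factor $e^{\theta d}$ in probability with $\theta$ as small as we like. A covering argument would cost $e^{cd}$ with $c$ large, and would lose the constant.

Section 2 reviews earlier work, and Section 3 introduces the learner. Section 4 obtains the exact coefficient of $\log(1/\delta)$. Section 5 proves the chi-squared bounds, including one that needs only convexity and a Bernstein condition. Section 6 gives the lower bounds.

## 2 A history of high probability exp-concave learning

Hazan et al. (2007) proved $O(d\log n)$ regret for online exp-concave optimization. High probability excess risk bounds were derived from such regret bounds by Mahdavi et al. (2015), Mehta (2017) and van der Hoeven et al. (2023). These inherit the $\log n$ factor. The same factor appears in the analyses of empirical risk minimization (ERM) by Mehta (2017), Yang et al. (2018) and Vijaykumar (2021).

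Stability arguments give $O(d/n)$ in expectation. This was shown for smooth losses by Koren and Levy (2015), and for strongly convex Lipschitz functions of a linear prediction by Gonen and Shalev-Shwartz (2018). Mehta's ConfidenceBoost (his Theorem 2 and Corollary 1) converts these results into high probability bounds, at the cost of a factor $\log(1/\delta)$.

The closest later result is due to Puchkin and Zhivotovskiy (2023). They prove the rate $(d+\log(1/\delta))/n$ for ERM when strong convexity and Lipschitz continuity hold in a common data-dependent seminorm. They leave open the case of general bounded exp-concave losses, even Lipschitz ones. For Euclidean strongly convex losses, dimension-free bounds are also available (Klochkov and Zhivotovskiy, 2021).

Sharper information has required more structure. Limit laws for convex M-estimators under a fixed distribution are classical; see Brunel (2025) for the constrained case. For self-concordant losses and sufficiently large samples, Frostig et al. (2015) obtain the asymptotic constant in expectation, and Ostrovskii and Bach (2021) obtain bounds of chi-squared type up to constants. El Hanchi et al. (2024) compute the exact minimax quantile for linear regression with Gaussian noise. We know of no earlier result that gives the minimax constant in deviation for exp-concave losses.

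| Work | Additional assumption | $n\times$ excess risk, with probability $1-\delta$ |
|---|---|---|
| Mehta, ERM | Lipschitz | $O(d\log n+\log(1/\delta))$ |
| Mehta, ConfidenceBoost | smooth or generalized linear | $O(d\log(1/\delta))$ |
| Puchkin and Zhivotovskiy | common seminorm | $O(d+\log(1/\delta))$ |
| **Theorem 2** | none | $(1+\varepsilon)x_\delta/(2\lambda)+C_\varepsilon Bd$ |
| **Theorem 1** | small diameter near the optimum | $(1+\varepsilon)x_\delta/(2\eta)$ |

*Table 1. Upper bounds for bounded exp-concave losses. The $O(\cdot)$ terms hide parameters of the loss.*

## 3 The setting and the centroid learner

Throughout, $\mathcal F\subset\mathbb R^d$ is a bounded convex Borel set with nonempty interior. If the interior is empty, we work in the affine hull, which lowers $d$ and only improves the bounds. The loss is jointly measurable. Each $\ell(\cdot,z)$ is convex and has *diameter* $B>0$, meaning that $|\ell(f,z)-\ell(f',z)|\le B$ for all $f,f'\in\mathcal F$. The loss is *$\eta$-exp-concave* if each $e^{-\eta\ell(\cdot,z)}$ is concave. Like Mehta, we assume that a risk minimizer $f^*\in\mathcal F$ exists.

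We write $P$ and $P_n$ for population and empirical averages, and set
$$\ell_f=\ell(f,\cdot),\qquad L_f=\ell_f-\ell_{f^*},\qquad \mathcal E(f)=PL_f,\qquad \sigma^2(f)=\operatorname{Var}(L_f),\qquad \mathcal F_s=\{f:\mathcal E(f)\le s\}.$$
For $\eta$-exp-concave losses, Lemmas 1 and 2 of Mehta (2017) give
$$\sigma^2(f)\le PL_f^2\le4(1/\eta+B)\,\mathcal E(f).\tag{3}$$

We use Bernstein's inequality in two forms. If $|Y-PY|\le b$, then
$$\Pr\big((P-P_n)Y\ge t\big)\le\exp\Big(-\frac{nt^2}{2\operatorname{Var}Y+2bt/3}\Big),\qquad
\|(P-P_n)Y\|_k\le c\Big(\sqrt{\frac{k\operatorname{Var}Y}{n}}+\frac{bk}n\Big),$$
where $k\ge1$ and $c$ is universal.

> **Algorithm 1: Centroid$(\tau)$.** Form the convex set
> $$\widehat{\mathcal F}=\Big\{f\in\mathcal F:\ P_n\ell_f\le\inf_{g\in\mathcal F}P_n\ell_g+\tau\Big\}$$
> and return its centroid $\hat f$.

Our default choice is $\tau=Bd/n$.

If $\varphi$ is bounded and convex on $\mathcal F$ with infimum $0$, then
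$$\operatorname{vol}\{\varphi\le at\}\le a^d\operatorname{vol}\{\varphi\le t\}\qquad(a\ge1,\ t>0).\tag{4}$$
To see this, contract the first set by any factor smaller than $1/a$ toward a sufficiently good approximate minimizer. The image lies in the second set. In particular, $\widehat{\mathcal F}$ and the sets $\mathcal F_s$ with $s>0$ have positive volume.

**Lemma 1.** *If $\mathcal E(\hat f)>r$, then the points with $\mathcal E(f)>r$ occupy at least a fraction $1/e$ of the volume of $\widehat{\mathcal F}$.*

*Proof.* The centroid is an interior point, so $\mathcal E$ has a subgradient there. Hence $\mathcal E\ge\mathcal E(\hat f)$ on the intersection of $\mathcal F$ with a closed halfspace containing $\hat f$. By Grünbaum (1960), every closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. ∎

It therefore suffices to control most points of $\widehat{\mathcal F}$. The next lemma does this without a net. It combines the prior mass reasoning of PAC-Bayesian analysis (Zhang, 2006) with the contraction (4), which also underlies the analysis of exponential weights by Hazan et al. (2007).

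**Lemma 2 (A union bound by volume).** *Let $0<\tau\le Bd/n\le s$. Suppose that $\sigma^2(f)\le(ns/d)\max\{\mathcal E(f),s\}$ for all $f$, and put $w(f)=\max\{1,\mathcal E(f)/s\}$. Given the sample, let $\tilde f$ be uniform on $\widehat{\mathcal F}$. Then, for every jointly measurable family of events $(E_f)_{f\in\mathcal F}$ determined by the sample and every $p\ge2$,*
$$\Pr(E_{\tilde f})\le\Big(\frac{c_0ps}{\tau}\Big)^d\ \sup_{f\in\mathcal F}\ w(f)^{3d}\,\Pr\big(E_f,\ f\in\widehat{\mathcal F}\big)^{1-1/p},$$
*where $c_0\ge1$ is universal.*

*Proof.* Let $\bar L$ be the average of $L_y$ over $y$ uniform in $\mathcal F_s$, and let $T_f=(P_n(\bar L-L_f))_+$.

If $f\in\widehat{\mathcal F}$, the nonnegative convex function $y\mapsto P_nL_y-\inf_gP_nL_g$ has average at most $T_f+\tau$ on $\mathcal F_s$. It is therefore at most $2(T_f+\tau)$ on half of $\mathcal F_s$. By (4),
$$\frac{\mathbf 1\{f\in\widehat{\mathcal F}\}}{\operatorname{vol}\widehat{\mathcal F}}\le\frac{2^{d+1}(1+T_f/\tau)^d\,\mathbf 1\{f\in\widehat{\mathcal F}\}}{\operatorname{vol}\mathcal F_s}.$$

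The variable $\bar L-L_f$ is bounded by $B$ in absolute value and has mean at most $s$. By Minkowski's inequality, its standard deviation is at most $2s\sqrt{nw(f)/d}$. The moment form of Bernstein's inequality with $k=pd$ gives $\|1+T_f/\tau\|_{pd}\le c'ps\,w(f)/\tau$ for a universal $c'$.

Fubini's theorem and Hölder's inequality now yield
$$\Pr(E_{\tilde f})\le2\Big(\frac{2c'ps}\tau\Big)^d\int_{\mathcal F}w(f)^d\Pr\big(E_f,\ f\in\widehat{\mathcal F}\big)^{1-1/p}\frac{df}{\operatorname{vol}\mathcal F_s}.$$
Finally, (4) gives
$$\int_{\mathcal F}w^{-2d}=\int_0^1\operatorname{vol}\{w\le t^{-1/(2d)}\}\,dt\le\int_0^1t^{-1/2}\,dt\cdot\operatorname{vol}\mathcal F_s=2\operatorname{vol}\mathcal F_s.\qquad∎$$

## 4 A Chernoff bound for the centroid

We begin with the coefficient of $\log(1/\delta)$. The Cramér–Chernoff analysis of Mehta and Williamson (2014) compares the empirical risk of $f$ with that of $f^*$. A stronger test compares $f$ with a point only slightly closer to $f^*$. For $\theta\in(0,1)$, define
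$$f_\theta=(1-\theta)f+\theta f^*,\qquad X_f=\frac{\ell_f-\ell_{f_\theta}}{\theta}.$$
Convexity and the definition of $\widehat{\mathcal F}$ give
$$X_f\ge L_f,\qquad\text{and}\qquad f\in\widehat{\mathcal F}\ \Longrightarrow\ P_nX_f\le\tau/\theta.\tag{5}$$

Exp-concavity strengthens the first inequality. The next lemma is proved in the appendix. Its part (c) is a version of the offset inequalities of Vijaykumar (2021) and van der Hoeven et al. (2023).

**Lemma 3.** *Let the loss be $\eta$-exp-concave with diameter $B$.*

*(a) We have $1-e^{-\eta B}\le\lambda B\le\min\{1,\eta B\}$. In particular, $1/\lambda\le1/\eta+B$.*

*(b) If $\mu=\lambda-\theta\eta>0$, then $e^{-\mu X_f}\le1-\mu L_f$ pointwise.*

*(c) If $|L_f|\le B_0$, then $X_f\ge L_f+\frac\kappa2L_f^2$ pointwise, where $\kappa=(1-\theta)\eta e^{-\eta B_0}$.*

**Proposition 1.** *For all $\gamma\in(0,1/4)$ and $0<b_-\le b_+$ there is a constant $D$ with the following property. If the loss is $\eta$-exp-concave with diameter $B$ and $\eta B\in[b_-,b_+]$, then Centroid$(Bd/n)$ satisfies*
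$$\Pr\big(\mathcal E(\hat f)>r\big)\le\exp\big(Dd-(1-3\gamma)\lambda nr\big)\qquad\text{for all }r>0.$$

*Proof.* Take $\theta=\gamma\lambda/\eta$, so that $\mu=(1-\gamma)\lambda$. By (5), Markov's inequality and Lemma 3(b),
$$\Pr(f\in\widehat{\mathcal F})\le e^{\mu n\tau/\theta}\big(1-\mu\mathcal E(f)\big)^n\le\exp\big(b_+d/\gamma-(1-\gamma)\lambda n\mathcal E(f)\big).$$

Apply Lemma 2 with $p=1/\gamma$, $s=4(1/\eta+B)d/n$ and the deterministic events $E_f=\{\mathcal E(f)>r\}$. Its variance hypothesis follows from (3), and $s/\tau\le4(1+1/b_-)$. Since $s\ge d/(\lambda n)$,
$$w(f)^{3d}\le\max\{1,\lambda n\mathcal E(f)/d\}^{3d}\le(3/\gamma)^{3d}e^{\gamma\lambda n\mathcal E(f)}.$$
Because $(1-\gamma)^2-\gamma\ge1-3\gamma$, this proves the claimed bound for $\tilde f$. By Lemma 1, passing from $\tilde f$ to $\hat f$ costs a factor $e$, which we absorb into $D$. ∎

## 5 Linearizing the loss for chi-squared bounds

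Proposition 1 does not control the coefficient of $d$. To control it, we need a linear process.

**Linearizing at a random anchor.** Carmon et al. (2024) split a Lipschitz convex loss into its linear part at $f^*$ and a nonnegative remainder, which concentrates well because its mean is small. In our setting a subgradient at $f^*$ may be unbounded or may not exist. We linearize at an interior *anchor* instead.

For $k$ in the interior of $\mathcal F$, let $g_k(z)$ be the subgradient of $\ell(\cdot,z)$ at $k$ with least norm. It is jointly measurable in $(k,z)$, and $\|g_k\|\le B/\operatorname{dist}(k,\partial\mathcal F)$.

**Lemma 4 (Anchors).** *Suppose that the loss has diameter $B_0$ on $\mathcal F_\rho$. Let $\theta\in(0,1/2)$, $f\in\mathcal F_\rho$ and $y\in\operatorname{int}\mathcal F_\rho$. Set*
$$k=\theta f+\theta f^*+(1-2\theta)y,\qquad W_{f,y}=\langle g_k,f-f^*\rangle,\qquad U_{f,y}=X_f-W_{f,y}.$$
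*Then*
$$|L_f-W_{f,y}|\le\frac{B_0}\theta,\qquad P(L_f-W_{f,y})^2\le\frac{B_0\rho}{\theta^2},\qquad|U_{f,y}|\le\frac{2B_0}\theta,\qquad PU_{f,y}^2\le\frac{4B_0\rho}{\theta^2}.$$

*Proof.* Let $D_a=\ell_a-\ell_k-\langle g_k,a-k\rangle\ge0$, so that $L_f-W_{f,y}=D_f-D_{f^*}$. By the choice of $k$, the linear terms cancel in
$$\theta D_f+\theta D_{f^*}+(1-2\theta)D_y=\theta\ell_f+\theta\ell_{f^*}+(1-2\theta)\ell_y-\ell_k.$$
The right side is at most $B_0$. Its mean is at most $\rho$, since $\mathcal E(k)\ge0$. Thus $D_f+D_{f^*}$ lies in $[0,B_0/\theta]$ and has mean at most $\rho/\theta$.

The same two bounds hold for $X_f-L_f=((1-\theta)\ell_f+\theta\ell_{f^*}-\ell_{f_\theta})/\theta$. All claims now follow from the triangle inequality and $PY^2\le\|Y\|_\infty P|Y|$. ∎

For each $f$, the available anchors fill a fraction $(1-2\theta)^d$ of $\mathcal F_\rho$. A uniformly random anchor, drawn independently of the sample, therefore suits a data-dependent $f$ with probability $e^{-O(\theta d)}$.

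At a fixed anchor we use the following comparison. It holds for every $n$ and requires no quantitative bound on the norms of the vectors.

**Lemma 5 (Chi-squared comparison).** *For every $\varepsilon\in(0,1)$ there is $\omega=\omega(\varepsilon)>0$ such that the following holds for all $n$, $d$ and $x\ge d$. Let $\xi_1,\dots,\xi_n$ be i.i.d. centered bounded random vectors in $\mathbb R^d$, and let*
$$H=\big\{h:\ n\,\mathsf E\langle\xi_1,h\rangle^2\le1,\ \ |\langle\xi_1,h\rangle|\le\omega/\sqrt x\ \text{ a.s.}\big\}.$$
*Then*
$$\Pr\Big(\sup_{h\in H}\sum_{i=1}^n\langle\xi_i,h\rangle>(1+\varepsilon)\sqrt x\Big)\le Q(x).$$

The appendix proves this lemma and the following elementary estimates. For $x\ge d$ and $a\ge1$,
$$Q(ax)\le e^{-x(a-1-\log a)/2}\,Q(x),\qquad\qquad Q(x)\ge\frac{(ex/d)^{d/2}e^{-x/2}}{20x}\ge e^{-4x}.\tag{6}$$

**Analysis.** The next proposition assumes only convexity. Its essential hypothesis is (iii), which says that the mean slope $PX_f$ exceeds $\sqrt x$ standard errors of $P_nL_f$.

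**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $v\ge1$, and define $X_f$ with $\theta=\varepsilon^2/2000$. There is $A=A(\varepsilon,v)\ge1$ with the following property. Let $x\ge d$, $r>0$ and $0<B_0\le B$ satisfy*
$$N:=\frac{nr}{B_0x}\ge A,\qquad\text{and put}\qquad\rho=N^{1/4}r.$$
*Assume that:*

*(i) $B\le vnr/x$, and $\sigma^2(f)\le(vnr/x)\max\{\mathcal E(f),r\}$ for all $f$;*

*(ii) the loss has diameter $B_0$ on $\mathcal F_\rho$;*

*(iii) $PX_f\ge(1+\varepsilon)\sigma(f)\sqrt{x/n}$ whenever $r<\mathcal E(f)\le\rho$.*

*Then Centroid$(B_0d/n)$ satisfies $\Pr(\mathcal E(\hat f)>r)\le Q(x)$.*

*Proof.* Put $u=\varepsilon/10$, so that $\theta=u^2/20$. Note that $\tau=B_0d/n\le r/N$. Below, $c_1,\dots,c_4$ are positive constants that depend only on $(\varepsilon,v)$, and $A$ is taken sufficiently large in terms of $(\varepsilon,v)$.

*Step 1: few points are exceptional.* Call $f$ *exceptional* in either of two cases:

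- $f\notin\mathcal F_\rho$;
- $f\in\mathcal F_\rho$, and $(P-P_n)U_{f,y}>ur$ for more than a fraction $2\theta$ of the points $y\in\mathcal F_\rho$.

Let $E_f$ be the event that $f$ is exceptional. By (i), Lemma 2 applies with $s=vr$. We take $p=2$.

Suppose that $f\notin\mathcal F_\rho$, and put $a=\mathcal E(f)/r>N^{1/4}$. Membership in $\widehat{\mathcal F}$ forces $P_nL_f\le\tau\le\mathcal E(f)/2$. By (i) and Bernstein's inequality, this has probability at most $e^{-c_1xa}$. Moreover, $w(f)\le a$.

Suppose instead that $f\in\mathcal F_\rho$. For each interior $y$, Lemma 4 and Bernstein's inequality give
$$\Pr\big((P-P_n)U_{f,y}>ur\big)\le\exp\Big(-\frac{c_2nr^2}{B_0\rho}\Big)=\exp(-c_2xN^{3/4}).$$
By Markov's inequality, $\Pr(E_f)\le(2\theta)^{-1}\exp(-c_2xN^{3/4})$. Moreover, $w(f)\le N^{1/4}$.

Since $d\le x$ and $N\ge A$, in both cases
$$w(f)^{3d}\Pr(E_f,\ f\in\widehat{\mathcal F})^{1/2}\le\exp(-c_3xN^{1/4}).$$
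The prefactor in Lemma 2 is $(2c_0vNx/d)^d\le(c_4N)^x$.

Let $\Omega$ be the event that exceptional points occupy at least one third of $\widehat{\mathcal F}$. Markov's inequality and (6) give
$$\Pr(\Omega)\le3(c_4N)^xe^{-c_3xN^{1/4}}\le(1-e^{-2\theta})e^{-4x}\le(1-e^{-2\theta})Q(x).\tag{7}$$

*Step 2: failure forces a large linear deviation at many anchors.* Let $x'=(1+u)^2x$. For each $k\in\operatorname{int}\mathcal F_\rho$, apply Lemma 5 to $\xi_i=Pg_k-g_k(Z_i)$, with $(u,x')$ in place of $(\varepsilon,x)$. Denote the resulting set by $H_k$ and the deviation event by $\Gamma_k$. Then $\Pr(\Gamma_k)\le Q(x')$. The supremum over $H_k$ can be restricted to rational points, so these events are jointly measurable.

Suppose that $\mathcal E(\hat f)>r$ and that $\Omega$ does not occur. Since $1/e>1/3$, Lemma 1 provides a non-exceptional $f\in\widehat{\mathcal F}$ with $r<\mathcal E(f)\le\rho$. Put $m=PX_f$, which exceeds $r$ by (5).

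Take any interior $y$ with $(P-P_n)U_{f,y}\le ur$. Let $k$ be the corresponding anchor, and write $W=W_{f,y}$. By (5),
$$(P-P_n)W\ge m-\tau/\theta-ur\ge(1-2u)m.$$
By Lemma 4 and (iii),
$$\sqrt{\frac{x\operatorname{Var}W}n}\le\frac m{1+\varepsilon}+\frac{rN^{-3/8}}\theta\le\frac{(1+u)m}{1+\varepsilon}=:M.$$

Set $h=\frac{\sqrt x}{nM}(f-f^*)$. The last display says that $n\,\mathsf E\langle\xi_1,h\rangle^2\le1$, where $h$ and $k$ are held fixed in the expectation. Since $|W-PW|\le4B_0/\theta$ and $M\ge r/2$, we also have
$$|\langle\xi_1,h\rangle|\le\frac8{\theta N\sqrt x}\le\frac{\omega(u)}{\sqrt{x'}}.$$
Thus $h\in H_k$. Finally, $(1-2u)(1+\varepsilon)>(1+u)^3$, so
$$\sum_i\langle\xi_i,h\rangle=\frac{\sqrt x}{M}(P-P_n)W\ge\frac{(1-2u)(1+\varepsilon)}{1+u}\sqrt x>(1+u)\sqrt{x'}.$$
Hence $\Gamma_k$ occurs.

*Step 3: averaging over anchors.* The points $y$ allowed in Step 2 occupy at least a fraction $1-2\theta$ of $\mathcal F_\rho$. The map $y\mapsto k$ sends $\mathcal F_\rho$ into itself and multiplies volume by $(1-2\theta)^d$. So on the event considered in Step 2, $\Gamma_k$ occurs for at least a fraction $(1-2\theta)^{d+1}$ of all $k\in\mathcal F_\rho$.

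The set $\mathcal F_\rho$ is deterministic. Markov's inequality, Fubini's theorem and (6) therefore give
$$\Pr\big(\mathcal E(\hat f)>r,\ \Omega^c\big)\le\frac{Q(x')}{(1-2\theta)^{d+1}}\le e^{8\theta x}e^{-u^2x/2}Q(x)\le e^{-2\theta}Q(x).$$
Adding (7) completes the proof. ∎

We first apply the proposition to exp-concave losses that vary little near the optimum.

**Theorem 1.** *For all $\varepsilon\in(0,1)$ and $b>0$ there is $b_*=b_*(\varepsilon,b)\in(0,1)$ with the following property. Let the loss be $\eta$-exp-concave with diameter $B\le b/\eta$, let $\delta\in(0,1)$, and let $0<B_0\le\min\{B,b_*/\eta\}$. Suppose that the loss has diameter $B_0$ on the set*
$$\Big\{f:\ \mathcal E(f)\le(\eta B_0)^{-1/4}\,\frac{x_\delta}{\eta n}\Big\}.$$
*Then, with probability at least $1-\delta$, Centroid$(B_0d/n)$ satisfies*
$$\mathcal E(\hat f)\le(1+\varepsilon)\frac{x_\delta}{2\eta n}.$$

*Proof.* We apply Proposition 2 with $\varepsilon'=\varepsilon/10$, $v=8(1+b)$, $x=x_\delta$ and $r=(1+\varepsilon)x/(2\eta n)$. Set $b_*=\min\{\varepsilon',1/(2A)\}$. Then $N=(1+\varepsilon)/(2\eta B_0)\ge A$.

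Condition (i) follows from (3) and $nr/x\ge1/(2\eta)$. Condition (ii) holds because $\rho\le(\eta B_0)^{-1/4}x/(\eta n)$.

For (iii), let $r<\mathcal E(f)\le\rho$. Lemma 3(c) applies with $\kappa\ge(1-\varepsilon')^2\eta$, and so
$$PX_f\ge r+\frac\kappa2\sigma^2(f)\ge\sigma(f)\sqrt{2\kappa r}\ge(1-\varepsilon')\sqrt{1+\varepsilon}\ \sigma(f)\sqrt{x/n}\ge(1+\varepsilon')\sigma(f)\sqrt{x/n}.\qquad∎$$

**Theorem 2 (Main theorem).** *For every $\varepsilon\in(0,1)$ there are positive constants $C_\varepsilon$ and $b_\varepsilon$, depending only on $\varepsilon$, with the following property. Let the loss be $\eta$-exp-concave with diameter $B$. For all $d$, $n$, $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Centroid$(Bd/n)$ satisfies*
$$\mathcal E(\hat f)\le(1+\varepsilon)\frac{x_\delta}{2\lambda(\eta,B)\,n}+C_\varepsilon\frac{Bd}n.$$
*If $\eta B\le b_\varepsilon$, the right side can be replaced by $(1+\varepsilon)x_\delta/(2\eta n)$.*

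*Proof.* Let $b_\varepsilon=b_*(\varepsilon,1)$. If $\eta B\le b_\varepsilon$, Theorem 1 with $B_0=B$ proves the second claim. The first then follows from $\lambda\le\eta$.

Now let $\eta B>b_\varepsilon$. Put $\gamma=\varepsilon/20$, $\eta'=\min\{\eta,\log(1/\gamma)/B\}$ and $\lambda'=\lambda(\eta',B)$. The loss is also $\eta'$-exp-concave, and $\eta'B\in[b_\varepsilon,\log(1/\gamma)]$. Lemma 3(a) gives
$$\lambda'\ge(1-\gamma)\lambda,\qquad 1/\lambda'\le(1+1/b_\varepsilon)B.$$
By (6), $\delta\ge Q(x_\delta)\ge(\gamma/40)e^{-(1+\gamma)x_\delta/2}$. Proposition 1, applied with $\eta'$, thus shows that with probability at least $1-\delta$,
$$\mathcal E(\hat f)\le\frac{(1+\gamma)x_\delta/2+Dd+\log(40/\gamma)}{(1-3\gamma)\lambda'n},$$
where $D$ depends only on $\varepsilon$. Since $\frac{1+\gamma}{(1-3\gamma)(1-\gamma)}\le1+\varepsilon$, the claim follows. ∎

Mehta's boosting theorem is stated under a general Bernstein condition and needs a base learner with an in-expectation guarantee. For convex losses in finite dimension, the Bernstein condition is enough.

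**Theorem 3.** *Let the loss be convex with diameter $B$. Suppose that $\sigma^2(f)\le C\,\mathcal E(f)^q$ for all $f$, where $q\in(0,1]$. For all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, Centroid$(Bd/n)$ satisfies*
$$\mathcal E(\hat f)\le\max\Big\{\Big(\frac{(1+\varepsilon)Cx_\delta}n\Big)^{1/(2-q)},\ A_\varepsilon\frac{Bx_\delta}n\Big\},$$
*where $A_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* We apply Proposition 2 with $\varepsilon/3$ in place of $\varepsilon$, and with $v=1$, $B_0=B$ and $x=x_\delta$. Let $A_\varepsilon=A(\varepsilon/3,1)$, and let $r$ be the displayed maximum. Then $N\ge A_\varepsilon$, $B\le nr/x$, and (ii) is automatic.

The variance bound in (i) holds because
$$\sigma^2(f)\le Cr^{q-1}\max\{\mathcal E(f),r\}\le(nr/x)\max\{\mathcal E(f),r\}.$$
If $\mathcal E(f)>r$, then
$$(1+\varepsilon)\sigma^2(f)\,x/n\le r^{2-q}\mathcal E(f)^q\le\mathcal E(f)^2\le(PX_f)^2.$$
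Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this is (iii). ∎

**Remarks.** By (1) and Lemma 3(a), Theorem 2 gives excess risk $O((1/\eta+B)(d+\log(1/\delta))/n)$. This improves both bounds in Corollary 1 of Mehta (2017). In the smooth case, the smoothness constant and the diameter of the regularizer disappear. In the generalized linear case, strong convexity and Lipschitz continuity allow $B\le2/\eta$, so the bound is $O((d+\log(1/\delta))/(\eta n))$.

Small values of $\eta B$ occur naturally. The logistic loss with margins in $[-B,B]$ has diameter $B$ and $\eta=e^{-B}$.

Theorem 1 also applies when $\eta B$ is not small. Suppose that the loss is $G$-Lipschitz and that $\mathcal E(f)\ge\frac\alpha2\|f-f^*\|^2$. Then its diameter hypothesis holds once $n\ge8(\eta B_0)^{-9/4}\eta G^2x_\delta/\alpha$.

An arbitrary ERM cannot replace the centroid under our assumptions. Following the idea of Feldman (2016), mark $m\gg2^n$ points on the boundary of the unit disc. Let $Z$ be a uniformly random subset of them, and put $\ell(f,z)=B\,\mathbf 1\{f\in z\}$. This loss is exp-concave on the disc. With high probability some marked point has zero empirical loss, although its excess risk is $B/2$.

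## 6 Lower bounds

Let $\mathfrak M_n=\mathfrak M_n(d,\delta,\eta,B)$ be the infimum of all $r$ with the following property. For every problem in our setting with dimension at most $d$ and an $\eta$-exp-concave loss of diameter $B$, some learner satisfies $\Pr(\mathcal E(\hat f)>r)\le\delta$ under every $P$ that admits a risk minimizer. Learners output points of $\mathcal F$. They may be randomized and may depend on $\delta$.

**Theorem 4.** *Fix $\eta,B>0$.*

*(a) For all $d$ and all $\delta\le Q(d)$, we have $\liminf_nn\mathfrak M_n\ge x_\delta/(2\eta)$.*

*(b) For every $\varepsilon\in(0,1)$ there are $d_0$ and $\delta_0>0$ such that $\liminf_nn\mathfrak M_n\ge(1-\varepsilon)\log(1/\delta)/\lambda$ for all $d\ge d_0$ and $\delta\le\delta_0$.*

*Proof.* By rescaling the loss, we may take $\eta=1$.

(a) Let $\mathcal F=[-t,t]^d$ with $t=\tanh(B/2)$. Let the outcomes be $\pm e_1,\dots,\pm e_d$, and put $\ell(f,z)=-\log(1+\langle f,z\rangle)$. This loss is $1$-exp-concave with diameter $B$.

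Under $P_f(z)=(1+\langle f,z\rangle)/(2d)$, the risk minimizer is $f$. Pinsker's inequality in each coordinate gives
$$\mathcal E(f')=\mathrm{KL}(P_f\,\|\,P_{f'})\ge\frac{\|f-f'\|^2}{2d}.\tag{8}$$

The family $(P_f)$ is smooth and has Fisher information $I/d$ at $0$. We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For every nonnegative $\phi$ with convex symmetric sublevel sets and every sequence of estimators, it gives
$$\liminf_n\ \sup_f\ \mathsf E_f\,\phi\big(\sqrt n(\hat f-f)\big)\ge\mathsf E\,\phi\big(\mathcal N(0,dI)\big).$$
Randomized estimators are covered by adjoining an ancillary variable to each observation.

Take $\phi(y)=\mathbf 1\{\|y\|^2>dx\}$ with $0<x<x_\delta$. The right side is $Q(x)>\delta$. By (8), $\mathfrak M_n\ge x/(2n)$ for all large $n$. Now let $x\uparrow x_\delta$.

(b) Put $a=e^B-1$, $\nu=1/(1-\lambda B)$ and $J=\nu-1-\log\nu>0$. Equation (2) says that $\log\nu=\lambda a$. Hence
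$$\nu B-a=J/\lambda.\tag{9}$$
Choose $m\ge2$ with $(\nu-1)a/m\le\varepsilon J/(2\lambda)$, and set $d_0=m-1$.

Let $\mathcal F$ be the probability simplex on $m$ points. The outcomes are $0,1,\dots,m$, with $\ell(f,0)=0$ and $\ell(f,i)=-\log(1+af_i)$ for $i\ge1$. This loss is $1$-exp-concave with diameter $B$.

Let $k=(1-\varepsilon/2)\log(1/\delta)/J$, and let $n$ be large. The distribution $P_0$ gives mass $k/n$ to each of $1,\dots,m$ and the remaining mass to $0$. The distribution $P_j$ is obtained from $P_0$ by moving mass $(\nu-1)k/n$ from $0$ to $j$.

Suppose that $f_j\le1/m$. Comparing $f$ with the vertex $e_j$ under $P_j$ and using (9), we get
$$n\mathcal E(f)\ge k\Big(\nu B-\sum_i\log(1+af_i)-(\nu-1)\log(1+af_j)\Big)\ge k\Big(\frac J\lambda-\frac{(\nu-1)a}m\Big)>(1-\varepsilon)\frac{\log(1/\delta)}\lambda.$$

Every point of the simplex has a coordinate that is at most $1/m$. So for any learner there is a $j$ with $P_0^n(\hat f_j\le1/m)\ge1/m$. Let $N_j$ count the occurrences of $j$ in the sample. Chebyshev's inequality gives $P_0^n(N_j<k-\sqrt{2mk})\le1/(2m)$. For large $n$,
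$$\frac{dP_j^n}{dP_0^n}\ge\nu^{N_j}\Big(\frac{P_j(0)}{P_0(0)}\Big)^n\ge\tfrac12\,\nu^{N_j}e^{-(\nu-1)k}.$$
Consequently,
$$P_j^n(\hat f_j\le1/m)\ge\frac1{4m}\exp\big(-kJ-\sqrt{2mk}\,\log\nu\big)=\frac{\delta^{1-\varepsilon/2}}{4m}\,e^{-\sqrt{2mk}\,\log\nu}.$$
Since $\sqrt k=O(\sqrt{\log(1/\delta)})$, this exceeds $\delta$ for all sufficiently small $\delta$. ∎

Theorems 2 and 4, together with (1) and $B\le1/\lambda$, give the following.

**Corollary 1.** *Both $\liminf_nn\mathfrak M_n$ and $\limsup_nn\mathfrak M_n$ are equal to*

- *$(1+o(1))\,x_\delta/(2\eta)$ as $\eta B\to0$, uniformly over all $d$ and all $\delta\le Q(d)$;*
- *$(1+o(1))\log(1/\delta)/\lambda(\eta,B)$ for any fixed $\eta$ and $B$, as $d\to\infty$ and $\log(1/\delta)/d\to\infty$.*

The problems in part (a) are Lipschitz and satisfy the quadratic growth bound (8). The constant in Theorem 1 is therefore optimal for every value of $\eta B$.

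## 7 Discussion and Open Problems

Mehta (2017) asked whether a high probability $O(d/n)$ bound could be derived from the low noise interpretation of exp-concavity alone. Theorem 3 does this for convex losses, since it uses neither curvature nor stability. Curvature enters only when we seek the exact constants. The hard instances in Section 6 are smooth, so in the two regimes of Corollary 1 a lack of smoothness costs nothing to first order.

Our bounds do not determine the minimax constant in all regimes. The main gap is the case in which $\eta B$ stays bounded away from zero, $\log(1/\delta)=O(d)$, and the local hypothesis of Theorem 1 fails. There the term $C_\varepsilon Bd/n$ is not negligible, and we do not know whether the optimal coefficient of $d/(\eta n)$ is still $1/2$. The constants $C_\varepsilon$ and $1/b_\varepsilon$ produced by our proof are also very large.

Finally, our results are statistical, and we have not studied the cost of computing the centroid. It would be interesting to know whether ERM itself attains the same constants when the loss is Lipschitz.

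## References

- V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
- V. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.
- B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 2009.
- A. El Hanchi, C. Maddison and M. Erdogdu. Minimax linear regression under the quantile risk. COLT, 2024.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *JMLR*, 2018.
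- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS, 2021.
- T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- M. Mahdavi, L. Zhang and R. Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. COLT, 2015.
- N. Mehta. Fast rates with high probability in exp-concave statistical learning. AISTATS, 2017. arXiv:1605.01288.
- N. Mehta and R. Williamson. From stochastic mixability to fast rates. NeurIPS, 2014.
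- D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 2021.
- N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. COLT, 2023.
- D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- S. Vijaykumar. Localization, convexity, and star aggregation. NeurIPS, 2021.
- T. Yang, Z. Li and L. Zhang. A simple analysis for exp-concave empirical minimization with arbitrary convex regularizer. AISTATS, 2018.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.

## A Proofs for the Chernoff Bound (Section 4)

**Proof of Lemma 3.** Rescale the loss so that $\eta=1$.

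(a) With $y=\lambda B$, equation (2) reads
$$\frac{-\log(1-y)}y=\frac{e^B-1}B.$$
The left side increases from $1$ to $\infty$ on $(0,1)$, so the solution exists and is unique. The two sides have the power series $\sum_jy^j/(j+1)$ and $\sum_jB^j/(j+1)!$, which shows that $y\le B$.

At $y=1-e^{-B}$ the left side equals $B/(1-e^{-B})$. This is at most the right side, because $B^2\le4\sinh^2(B/2)$. Hence the solution satisfies $y\ge1-e^{-B}\ge B/(1+B)$.

For (b) and (c), note that concavity of $e^{-\ell(\cdot,z)}$ gives
$$e^{\theta X_f}\ge1-\theta+\theta e^{L_f}.\tag{10}$$

(b) We first show that
$$\Delta(t):=e^t-1+\lambda^{-1}\log(1-\lambda t)\ge0\qquad\text{for }0\le t\le B.$$
The derivative $\Delta'(t)$ has the sign of $t+\log(1-\lambda t)$, a concave function that vanishes at $0$. So $\Delta$ is first nondecreasing and then nonincreasing on $[0,B]$. Since $\Delta(0)=\Delta(B)=0$, the claim follows.

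For $t\le B$, let $G(t)=((1-\mu t)^{-\theta/\mu}-1)/\theta$. Then $G(0)=0$ and $G'(t)=(1-\mu t)^{-\lambda/\mu}$.

- For $0\le t\le B$, Bernoulli's inequality gives $G'(t)\le1/(1-\lambda t)$. Hence $G(t)\le-\lambda^{-1}\log(1-\lambda t)\le e^t-1$.
- For $t\le0$, we have $G'(t)\ge e^{\lambda t}\ge e^t$, since $\lambda\le1$. Integrating from $t$ to $0$ again gives $G(t)\le e^t-1$.

By (10), $e^{\theta X_f}\ge1+\theta G(L_f)=(1-\mu L_f)^{-\theta/\mu}$. Raising both sides to the power $-\mu/\theta$ proves (b).

(c) The function $t\mapsto\log(1-\theta+\theta e^t)$ has value $0$ and slope $\theta$ at the origin. Its second derivative is
$$\frac{\theta(1-\theta)e^t}{(1-\theta+\theta e^t)^2}\ge\theta(1-\theta)e^{-|t|}.$$
Taylor's theorem and (10) prove (c). ∎

## B Proofs for the Chi-Squared Bounds (Section 5)

**Proof of (6).** Let $p(t)=t^{d/2-1}e^{-t/2}/(2^{d/2}\Gamma(d/2))$ be the $\chi_d^2$ density. A change of variables gives
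$$Q(ax)=a^{d/2}\int_x^\infty e^{-(a-1)t/2}p(t)\,dt\le a^{x/2}e^{-(a-1)x/2}Q(x).$$
Stirling's formula gives $\Gamma(d/2)\le5(d/(2e))^{d/2}$, so $p(t)\ge(et/d)^{d/2}e^{-t/2}/(5t)$. Integrating over $[x,x+1]$ proves the first lower bound on $Q(x)$. The second follows from $(ex/d)^{d/2}\ge1$ and $20x\le e^{7x/2}$ for $x\ge1$. ∎

**Proof of Lemma 5.** After whitening on the range of the covariance matrix, it suffices to treat the case
$$n\,\mathsf E\,\xi_1\xi_1^\top\preceq I,\qquad H=\{h:\ \|h\|\le1,\ |\langle\xi_1,h\rangle|\le\omega/\sqrt x\ \text{ a.s.}\}.$$
This set $H$ is a symmetric convex body.

Put $u=\varepsilon/4$, $m=(1+u)^2$ and $\beta=(m-1-\log m)/2\in(0,1)$. Choose $x_0\ge1$ such that $20xe^{-\beta x/2}\le1/2$ for all $x\ge x_0$. We will then choose $\alpha>0$ small, and finally $\omega\le u\alpha/4$ small. All of these constants depend only on $\varepsilon$.

*Removing long vectors.* Let
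$$\zeta_i=\xi_i\mathbf 1\{\|\xi_i\|^2\le\alpha\}-\mathsf E\big[\xi_i\mathbf 1\{\|\xi_i\|^2\le\alpha\}\big],\qquad S=\sum_i\zeta_i.$$
Then $\|\zeta_i\|^2\le4\alpha$ and $n\,\mathsf E\,\zeta_1\zeta_1^\top\preceq I$. Moreover, $|\langle\zeta_i,h\rangle|\le2\omega/\sqrt x$ for $h\in H$.

Let $R$ count the indices with $\|\xi_i\|^2>\alpha$. We have $\mathsf ER\le d/\alpha\le x/\alpha$, and so $\mathsf Ee^R\le e^{2x/\alpha}$. Thus $R\le3x/\alpha$ except with probability $e^{-x/\alpha}$. In that case, for all $h\in H$,
$$\Big|\sum_i\langle\xi_i-\zeta_i,h\rangle\Big|\le\frac\omega{\sqrt x}(R+\mathsf ER)\le u\sqrt x.$$
It remains to prove that the event $E=\{\sup_{h\in H}\langle S,h\rangle>(1+3u)\sqrt x\}$ satisfies
$$\Pr(E)+e^{-x/\alpha}\le Q(x).\tag{11}$$

*The case $x\le x_0$.* Choose a smooth radial function $\phi$ with
$$\mathbf 1\{\|s\|>(1+3u)\sqrt x\}\le\phi(s)\le\mathbf 1\{\|s\|>(1+u)\sqrt x\}.$$
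Since $x\ge1$, we can arrange that the operator norm of its third derivative is bounded in terms of $u$ alone.

Following Lindeberg, replace the $\zeta_i$ one at a time by independent centered Gaussian vectors with the same covariance. The third moment of the norm of each Gaussian vector is at most $3\,\mathsf E\|\zeta_1\|^3$. By Taylor's theorem, $\mathsf E\,\phi(S)$ changes in total by at most
$$c(u)\,n\,\mathsf E\|\zeta_1\|^3\le2c(u)\sqrt\alpha\,d.$$
The Gaussian sum has covariance at most $I$. Together with (6), this gives
$$\Pr(E)\le Q(mx)+2c(u)\sqrt\alpha\,x_0\le e^{-\beta}Q(x)+2c(u)\sqrt\alpha\,x_0.$$
Since $Q(x)\ge e^{-4x_0}$, inequality (11) holds for sufficiently small $\alpha$.

*The case $x>x_0$.* Consider the two conditions
$$\sum_i\|\zeta_i\|^2\le d+\beta x,\qquad\sup_{h\in H}\sum_i\langle\zeta_i,h\rangle^2\le m.\tag{12}$$
By Bernstein's inequality, the first fails with probability at most $e^{-\beta^2x/(11\alpha)}$.

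For the second, take a $(u/4)$-net of $H$, in the norm whose unit ball is $H$, with at most $(1+8/u)^d$ points. At each net point, Bernstein's inequality gives $\sum_i\langle\zeta_i,h\rangle^2\le1+u$ except with probability $e^{-u^2x/(11\omega^2)}$. The square root of this sum is a seminorm in $h$. So when the bound holds on the whole net, the supremum of the sum over $H$ is at most $(1+u)/(1-u/4)^2\le m$.

For small $\alpha$ and $\omega$, it follows that
$$\Pr\big(\text{(12) fails}\big)+e^{-x/\alpha}\le\tfrac12e^{-4x}\le\tfrac12Q(x).\tag{13}$$

Next we use the inequality $e^{t-t^2/6}\le1+t+t^2/3$ of Delyon (2009). It holds because $\log(1+t+t^2/3)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/(9+9t+3t^2)$. With $V=\frac13\sum_i\zeta_i\zeta_i^\top+\frac23I$, independence gives
$$\mathsf E\exp\big(\langle S,g\rangle-\tfrac12g^\top Vg\big)\le1\qquad\text{for all }g\in\mathbb R^d.$$
We integrate over $g\sim\mathcal N(0,I/a)$, as in the method of mixtures (de la Peña et al., 2009). For every $a>0$, this yields
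$$\mathsf E\Big[\det(I+V/a)^{-1/2}\exp\big(\tfrac12S^\top(V+aI)^{-1}S\big)\Big]\le1.\tag{14}$$

Set $y=mx$ and $a=md/(y-d)$. Suppose that $E$ and (12) both hold. Then some $h\in H$ satisfies $\langle S,h\rangle^2\ge(1+3u)^2x\ge my$ and $h^\top(V+aI)h\le m+a$. By the Cauchy–Schwarz inequality,
$$S^\top(V+aI)^{-1}S\ge\frac{my}{m+a}=y-d.$$
Also $\operatorname{tr}V\le d+\beta x$, so the arithmetic–geometric mean inequality gives
$$\det(I+V/a)\le(1+\beta x/d)^d(1+1/a)^d\le e^{\beta x}(y/d)^d.$$
Applying Markov's inequality to (14), and then (6), we obtain
$$\Pr\big(E\text{ and (12)}\big)\le e^{\beta x/2}\Big(\frac{ey}d\Big)^{d/2}e^{-y/2}\le e^{-\beta x/2}\Big(\frac{ex}d\Big)^{d/2}e^{-x/2}\le20xe^{-\beta x/2}Q(x)\le\tfrac12Q(x).$$
Together with (13), this proves (11). ∎
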